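\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{exmp}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fh}{\widehat{f}_n}
\newcommand{\CI}{\widehat{\mathrm{CI}}_{n,\alpha}}

\begin{document}
\begin{frontmatter}
\title{A Sharp Exponential Pivot and Inference Without Symmetry for Isotonic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Mallick, Sarkar, and Kuchibhotla showed that the pointwise limit laws of isotonic regression form an infinite-dimensional family: the slopes at zero of the greatest convex minorants of Brownian motions with convex drift. Their confidence intervals require the drift to be even. We ask what the depth of the minorant at zero, which can be observed, reveals about the slope. For every drift, twice the product of the depth and the absolute slope is stochastically smaller than a standard exponential variable, and we find all drifts for which it is exactly exponential. With Gaussian errors the same bound holds at every sample size, for every design and every monotone function. This gives a closed-form confidence interval that needs no symmetry, smoothness, tuning or sample splitting. Its worst-case asymptotic coverage equals the nominal level, and in white noise its expected width is within a constant factor of the best possible at every monotone function. In contrast, the usual normalization by block length has worst-case tail $(1+o(1))\sqrt{2/\pi}/z$ over the same family.
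\end{abstract}
\end{frontmatter}

\section{Introduction}
Suppose that $Y_i=f(x_i)+\xi_i$, $1\le i\le n$, where $x_1<\dots<x_n$, the function $f$ is non-decreasing, and the errors are independent with mean zero. Random covariates are included by conditioning on them. The isotonic least squares estimator (LSE) $\fh$ is any non-decreasing function that minimizes the residual sum of squares. Our goal is a confidence interval for $f(x_0)$ at a given point $x_0$.

The behavior of $\fh(x_0)$ depends on the shape of $f$ near $x_0$. \citet{brunk} treated a positive derivative, \citet{wright} local power behavior, and \citet{cator} regular variation. By letting $f$ change with $n$, \citet{msk} obtained a much larger family of limits: the slope at zero of the greatest convex minorant (GCM) of $B+\Psi$, where $B$ is a two-sided Brownian motion and $\Psi$ is an essentially arbitrary non-negative convex function with $\Psi(0)=0$. The nuisance parameter is therefore a whole function.

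Existing methods built on the LSE are calibrated on parts of this family. The likelihood ratio method of \citet{bw} uses a parabolic drift. \citet{dhz} multiply the error by the square root of the length of the fitted block, and \citet{cjn} modify the bootstrap; both work with power drifts. \citet{msk} prove that the HulC method of \citet{hulc} is valid for even drifts. Without evenness its coverage can tend to zero (Example~\ref{ex:onset}). Validity for all monotone functions is available by other routes. The bands of \citet{dumbgen} and \citet{yb} have it, at the cost of a logarithmic factor in width. The closest work is that of \citet{clx}. For homoscedastic Gaussian noise, they select among local averages at dyadic bandwidths and obtain conservative intervals whose expected width is optimal, up to a constant, at every monotone function.

The limit theory above uses the slope of the minorant at zero. The minorant also has a depth there, namely its distance below the path. The sample version of the depth is the partial sum of residuals
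\begin{equation}\label{eq:Rn}
R_n=\sum_{i:\,x_i\le x_0}\{Y_i-\fh(x_i)\}\ \ge\ 0,
\end{equation}
which is computed from the data alone. We ask: \emph{does the depth control the slope, uniformly over all convex drifts?}

\paragraph{Main contributions.} It does, and the worst case can be found exactly. If the errors are $N(0,\sigma^2)$, then for every $n$, every design and every non-decreasing $f$,
\begin{equation}\label{eq:headline}
\PP\left(|\fh(x_0)-f(x_0)|\le\frac{\sigma^2\log(1/\alpha)}{2R_n}\right)\ \ge\ 1-\alpha .
\end{equation}
There are finite-sample versions for sub-Gaussian errors and for errors with bounded variance (Theorem~\ref{thm:finite}). In the limit family, equality holds precisely when the drift vanishes on one side of zero or vanishes wherever it is finite (Theorem~\ref{thm:limit}). So the constant in \eqref{eq:headline} cannot be lowered at any level $\alpha$.

With $\sigma^2$ estimated from the fitted block, the interval is asymptotically valid for heteroscedastic, non-Gaussian triangular arrays, with no condition of symmetry (Theorem~\ref{thm:array}). Its width is optimal up to an explicit factor at each $f$ (Theorem~\ref{thm:width}). We also find the sharp worst-case tail of the block-length statistic, which shows that a universal critical value for it must grow like $1/\alpha$ (Theorem~\ref{thm:block}).

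\paragraph{Sources of the ideas.} The distance between a cumulative sum process and its convex minorant has been studied in regular cases, for example by \citet{wang} and \citet{dt}. We know of no earlier use of it to normalize the LSE. Comparing two one-sided suprema is the classical switching relation \citep{gj}, and \citet{cator} combined it with the exponential law of one supremum to bound the error at deterministic thresholds. Our proof lets the data on one side of $x_0$ choose the threshold for the other side, and then joins the two tails by Wald's likelihood ratio identity. One case of equality can be deduced from a density found by \citet{op}; see Example~\ref{ex:op}.

\paragraph{Organization.} Section~\ref{sec:results} states and proves the two basic inequalities. Section~\ref{sec:inference} treats coverage, width, and the block-length statistic. Section~\ref{sec:discussion} discusses limitations and open questions. The proofs for Section~\ref{sec:inference} are in the appendices. We write $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail.

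\section{Results for the Slope and the Depth}\label{sec:results}
\subsection{A Finite-Sample Bound for the LSE}
Let $k$ be the number of $x_i\le x_0$, and put $\theta=f(x_0)$, $\theta_i=f(x_i)$ and $C_j=Y_1+\dots+Y_j$. The fitted values are the successive slopes of the GCM $\widehat C$ of the points $(j,C_j)$, $0\le j\le n$ \citep[Chapter 2]{gj}. Hence $R_n=C_k-\widehat C_k\ge0$. If $R_n>0$, then $0<k<n$ and $k$ is not a vertex of $\widehat C$, so $\fh(x_k)=\fh(x_0)=\fh(x_{k+1})$. For $\sigma>0$ define
\[
T_n=\frac{2R_n\{\fh(x_0)-f(x_0)\}}{\sigma^2}.
\]

\begin{theorem}\label{thm:finite}
The following hold for every $n$, every design, every non-decreasing $f$ and every $w>0$.
\begin{enumerate}[label=(\roman*)]
\item If $\xi_i\sim N(0,\sigma^2)$ for all $i$, then $\PP(|T_n|>w)\le e^{-w}$.
\item If $\E e^{\lambda\xi_i}\le e^{\lambda^2\sigma^2/2}$ for all $i$ and all $\lambda\in\R$, then $\PP(T_n>w)$ and $\PP(T_n<-w)$ are each at most $e^{-w}$.
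\item If $\E\xi_i^2\le\sigma^2$ for all $i$, then $\PP(T_n>w)$ and $\PP(T_n<-w)$ are each at most $2/(2+w)$.
\end{enumerate}
\end{theorem}

\subsection{The Exact Worst Case in the Limit Family}\label{sec:family}
Let $\cD$ be the set of non-decreasing functions $\psi:\R\to[-\infty,\infty]$ that are finite near zero, are not identically zero, and satisfy $\psi\le0$ on $(-\infty,0)$ and $\psi\ge0$ on $(0,\infty)$. Put
\[
\Psi(t)=\int_0^t\psi(s)\,ds\in[0,\infty],\qquad \cB(t)=B(t)+\Psi(t),\qquad M_\pm(a)=\sup_{\pm t\ge0}\{at-\cB(t)\}.
\]
Infinite values of $\psi$ represent a very steep rise of $f$ or the end of the design.

The following facts hold almost surely. For $a$ in the non-empty open interval $I=(\psi(-\infty),\psi(\infty))$, both suprema are finite and attained, because $\cB$ is lower semicontinuous and $B(t)/t\to0$ as $|t|\to\infty$. They are positive, because $\Psi$ is Lipschitz near zero. Thus on $I$ the convex function $M_+$ is continuous and strictly increasing, and $M_-$ is continuous and strictly decreasing. Also $M_+\to\infty$ at the right end of $I$; if that end is finite, this follows from $\inf_{t\ge0}B(t)=-\infty$. Likewise $M_-\to\infty$ at the left end. So there is a unique $S\in I$ with
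\begin{equation}\label{eq:SR}
M_+(S)=M_-(S)=:R>0 .
\end{equation}
The line $t\mapsto St-R$ lies below $\cB$ and touches it on both sides of zero, at what we call the \emph{contact points}. Therefore $S$ is the slope of the GCM of $\cB$ at zero, which is the limit variable of \citet{msk}, and $R$ is its depth.

\begin{theorem}\label{thm:limit}
For every $\psi\in\cD$ and every $w>0$,
\begin{equation}\label{eq:limit}
\PP(2R|S|>w)\le e^{-w}.
\end{equation}
If $\Psi$ vanishes on $(-\infty,0]$, or on $[0,\infty)$, or wherever it is finite, then equality holds for all $w$. Otherwise the inequality is strict for all $w$.
\end{theorem}

\begin{remark}[On the cases of equality]
If the drift vanishes on one side, then $2R|S|$ is standard exponential whatever the drift on the other side. It is thus an exact pivot on an infinite-dimensional set of drifts, and a conservative one elsewhere. For such a drift $S$ has a fixed sign. The best one-sided and two-sided critical values over $\cD$ are therefore the same number, $\log(1/\alpha)$.
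\end{remark}

\subsection{Applications of Theorems~\ref{thm:finite} and~\ref{thm:limit}}
\begin{exmp}[Bounded responses]
If $Y_i\in[0,1]$, then Theorem~\ref{thm:finite}(ii) applies with $\sigma^2=1/4$, by Hoeffding's lemma. The interval
\[
\fh(x_0)\pm\frac{\log(2/\alpha)}{8R_n}
\]
has coverage at least $1-\alpha$ at every sample size. This covers monotone binary regression and the current status model. The function $f$ need not be continuous.
\end{exmp}

\begin{exmp}[The concave majorant of Brownian motion]\label{ex:op}
Let $\Psi=0$ on $(-\infty,1]$ and $\Psi=\infty$ elsewhere. After a reflection, $(S,R)$ becomes $(K'(1),K(1)-B(1))$, where $K$ is the concave majorant of $B$ on $[0,\infty)$. By \citet{op}, this pair has density $4r\phi(s+r)$ on $s,r>0$. Symmetrizing in $(s,r)$ and setting $u=s+r$, $v=s-r$ gives
\[
\PP(2RS>w)=\int_\R\int_{\sqrt{2w+v^2}}^\infty u\phi(u)\,du\,dv=e^{-w},
\]
in agreement with Theorem~\ref{thm:limit}.
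\end{exmp}

\subsection{Proofs of Theorems~\ref{thm:finite} and~\ref{thm:limit}}
\begin{proof}[Proof of Theorem~\ref{thm:finite}]
We may assume $0<k<n$, since otherwise $R_n=0$. Put $y=\sigma^2w/2$ and $S_n=\fh(x_0)-\theta$. In this proof $M_\pm$ denote the sample functions
\[
M_+(a)=\max_{k\le j\le n}\{(\theta+a)(j-k)-C_j+C_k\},\qquad
M_-(a)=\max_{0\le j\le k}\{(\theta+a)(j-k)-C_j+C_k\}.
\]
They are independent, continuous and non-negative. The function $M_-$ is non-increasing, while $M_+$ is non-decreasing, unbounded, and strictly increasing where it is positive. If $R_n>0$, the segment of $\widehat C$ above $k$ extends to a line that lies below all the points $(j,C_j)$ and passes through one on each side of $k$. This says that $M_+(S_n)=M_-(S_n)=R_n$.

Define $A_+,A_->0$ as the unique solutions of
\begin{equation}\label{eq:A}
A_+M_+(A_+)=y,\qquad A_-M_-(-A_-)=y .
\end{equation}
If $T_n>w$, then $S_nM_+(S_n)>y$, so $S_n>A_+$. Consequently
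\[
M_-(A_+)\ge M_-(S_n)=M_+(S_n)>M_+(A_+)=y/A_+ .
\]
Since $A_+$ is independent of $M_-$,
\begin{equation}\label{eq:key}
\PP(T_n>w)\le\E\,g(A_+),\qquad\text{where } g(a)=\PP(M_-(a)>y/a).
\end{equation}
To bound $g$, write
\[
M_-(a)=\max_{0\le i\le k}\{W_i-D_i-ai\},\qquad W_i=\sum_{l=k-i+1}^k\xi_l,\qquad D_i=\sum_{l=k-i+1}^k(\theta-\theta_l)\ge0 .
\]
In particular, $g(a)\le\PP(W_i>y/a+ai\text{ for some }i)$.

In case (ii), $\exp\{2a(W_i-ai)/\sigma^2\}$ is a non-negative supermartingale starting at one. The maximal inequality gives $g(a)\le e^{-2y/\sigma^2}=e^{-w}$. In case (iii) we use the inequality of \citet{ds}: for a martingale $W$ with $W_0=0$ and conditional increment variances $v_l$, and for $b,c>0$,
\[
\PP\{W_i\ge b+c(v_1+\dots+v_i)\text{ for some }i\}\le1/(1+bc).
\]
Taking $b=y/a$ and $c=a/\sigma^2$ gives $g(a)\le2/(2+w)$. In both cases the lower tail follows by reversing the order of the data and changing their signs.

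In case (i), let $P_\mu$ be the law of a random walk $V$ with $N(\mu,\sigma^2)$ steps. Let $\nu$ be the first $i\le k$ with $V_i-D_i>y/a$, and put $\nu=\infty$ if there is none. Then
\[
g(a)=P_{-a}(\nu<\infty),\qquad P_a(\nu<\infty)=\PP(M_-(-a)>y/a)=\PP(A_-<a).
\]
The likelihood ratio of $P_{-a}$ to $P_a$ for the first $i$ steps is $e^{-2aV_i/\sigma^2}$, and $V_\nu>y/a$. Hence
\[
g(a)=E_a\big[e^{-2aV_\nu/\sigma^2};\,\nu<\infty\big]\le e^{-w}\,\PP(A_-<a).
\]
By \eqref{eq:key} and its mirror image,
\[
\PP(T_n>w)\le e^{-w}\,\PP(A_-<A_+),\qquad \PP(T_n<-w)\le e^{-w}\,\PP(A_+<A_-).
\]
The two probabilities on the right sum to at most one.
\end{proof}

Below and in the appendices we use the formula of \citet{doob}:
\begin{equation}\label{eq:doob}
\PP\Big(\sup_{t\ge0}\{B(t)-at\}>x\Big)=e^{-2ax},\qquad a,x>0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Put $y=w/2$, and let $M_\pm$ be as in Section~\ref{sec:family}. If $\psi(\infty)>0$, then $aM_+(a)$ increases continuously and strictly from $0$ to $\infty$ on $[0,\psi(\infty))$. So \eqref{eq:A} defines $A_+\in I$. By strict monotonicity,
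\begin{equation}\label{eq:events}
\{2RS>w\}=\{S>A_+\}=\{M_-(A_+)>y/A_+\}.
\end{equation}
Hence $\PP(2RS>w)=\E\,g(A_+)$, where again $g(a)=\PP(M_-(a)>y/a)$.

If $\Psi$ vanishes on $(-\infty,0]$, then $\psi(\infty)>0$, $S>0$, and $g\equiv e^{-w}$ by \eqref{eq:doob}. This gives equality in \eqref{eq:limit}. The case of $[0,\infty)$ is symmetric.

In all other cases $0\in I$, and both $A_+$ and $A_-$ are defined. For every $a>0$ we have $\PP(M_-(-a)>y/a)=\PP(A_-<a)$, both sides being one when $-a\notin I$. Let $P_\mu$ be the law of a Brownian motion $V$ with drift $\mu$, and let $\nu=\inf\{t\ge0:V_t-\Psi(-t)>y/a\}$. On $\{\nu<\infty\}$ we have $V_\nu=y/a+\Psi(-\nu)$. The Cameron--Martin formula at the stopping time $\nu$ gives
\begin{equation}\label{eq:wald}
g(a)=P_{-a}(\nu<\infty)=e^{-w}E_a\big[e^{-2a\Psi(-\nu)};\,\nu<\infty\big]\le e^{-w}\,\PP(A_-<a).
\end{equation}
Adding the mirror image, we obtain
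\begin{equation}\label{eq:sum}
\PP(2R|S|>w)\le e^{-w}\,\PP(A_-\ne A_+)\le e^{-w}.
\end{equation}

Suppose that $\Psi$ vanishes wherever it is finite. Then \eqref{eq:wald} and its mirror image are equalities. Moreover, $M_+(a)$ is the maximum of a Brownian motion with drift over a bounded interval, and so has no atoms. Thus $A_+$ has no atoms, and both inequalities in \eqref{eq:sum} are equalities.

Suppose instead that $0<\Psi(t_0)<\infty$ for some $t_0$, say $t_0<0$. Then $\Psi(-t)$ is positive and finite for $t$ in some interval. This interval contains $\nu$ with positive $P_a$-probability, because Wiener measure has full support. So \eqref{eq:wald} is strict for every $a>0$, and \eqref{eq:limit} is strict.
\end{proof}

\section{Inference for Isotonic Regression}\label{sec:inference}
\subsection{Uniform Validity Without Symmetry}
We now let the variance be unknown and depend on the covariate. The procedure is as follows.
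\begin{enumerate}
\item Compute $\fh$ and $R_n$. If $R_n=0$, return $\CI=\R$.
\item Otherwise let $J_n=\{i:\fh(x_i)=\fh(x_0)\}$ and $\widehat\sigma_n^2=|J_n|^{-1}\sum_{i\in J_n}\{Y_i-\fh(x_0)\}^2$.
\item Return the closed interval $\CI=\fh(x_0)\pm\widehat\sigma_n^2\log(1/\alpha)/(2R_n)$.
\end{enumerate}
The design, the function $f$ and the laws of the errors may all change with $n$. Fix $\sigma_0>0$ and define the effective sample size
\[
m_n=\max\big\{1\le j\le\min(k,n-k):\ \sqrt j\,(\theta_{k+j}-\theta_{k+1-j})\le\sigma_0\big\},
\]
with $\max\emptyset=0$. We assume the following.
\begin{enumerate}[label=(C\arabic*)]
\item\label{C1} The variables $\xi_i^2$, over all $i$ and $n$, are uniformly integrable.
\item\label{C2} $m_n\to\infty$.
\item\label{C3} For each $L>0$, $\max_{|i-k|\le Lm_n}|\E\xi_i^2-\sigma_0^2|\to0$.
\end{enumerate}

\begin{theorem}\label{thm:array}
Under \ref{C1}--\ref{C3}, $\widehat\sigma_n^2\to\sigma_0^2$ in probability. Every subsequence has a further subsequence along which, for some $\psi\in\cD$,
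\begin{equation}\label{eq:joint}
\left(\frac{\sqrt{m_n}\,\{\fh(x_0)-f(x_0)\}}{\sigma_0},\ \frac{R_n}{\sigma_0\sqrt{m_n}}\right)\ \overset{d}{\to}\ (S,R).
\end{equation}
Consequently $\liminf_n\PP(f(x_0)\in\CI)\ge1-\alpha$, and the width of $\CI$ is $O_p(m_n^{-1/2})$.
\end{theorem}

\begin{corollary}\label{cor:uniform}
Let $Y_i=f(X_i)+\xi_i$, where the $(X_i,\xi_i)$ are independent copies of a fixed pair $(X,\xi)$. Suppose that $X$ has no atoms and that $x_0$ is interior to its support. Suppose that $\E[\xi\mid X]=0$, that the conditional laws of $\xi^2$ given $X=x$ are uniformly integrable, and that $\sigma^2(x)=\E[\xi^2\mid X=x]$ is continuous and positive at $x_0$. Let $\mathcal F$ be a class of non-decreasing functions that is equicontinuous at $x_0$. Assume either that $\sigma^2(\cdot)$ is constant, or that $\inf_{f\in\mathcal F}\{f(x_0+\delta)-f(x_0-\delta)\}>0$ for each $\delta>0$. Then
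\[
\liminf_{n\to\infty}\ \inf_{f\in\mathcal F}\ \PP_f\big(f(x_0)\in\CI\big)\ \ge\ 1-\alpha .
\]
If $f\in\mathcal F$ is constant on $(-\infty,x_0]$ or on $[x_0,\infty)$, then the coverage at $f$ converges to $1-\alpha$.
\end{corollary}

Both results are proved in \ref{app:array}.

\begin{remark}[On the assumptions]
Under assumptions (A1)--(A3) of \citet{msk}, with their $\psi$ finite near zero, $m_n$ has the exact order $n/s_n$ in probability, in their notation. Then \ref{C2} and \ref{C3} hold in probability. Given \ref{C1}, our interval is therefore valid for all these drifts, even or not, and its width has the same order $\sqrt{s_n/n}$ as that of HulC. Theorem~\ref{thm:array} does not require the LSE to have a limit law.
\end{remark}

\begin{exmp}[Onset of an effect]\label{ex:onset}
Take $f(x)=\max(x-x_0,0)$ in Corollary~\ref{cor:uniform}. The proof shows that every limiting drift vanishes on $(-\infty,0]$, so $S>0$ and $\PP(\fh(x_0)>f(x_0))\to1$. The HulC interval is the range of a bounded number of such estimates, so its coverage tends to zero. The coverage of $\CI$ tends to $1-\alpha$.
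\end{exmp}

\subsection{Width of the Confidence Interval}
We measure width against the benchmark of \citet{clx}. Suppose that we observe $dZ(t)=f(t)\,dt+dB(t)$ on a compact interval with $x_0=0$ in its interior; other noise levels follow by scaling. Set $\psi=f-f(0)$ on this interval and $\psi=\pm\infty$ outside it. The LSE at zero is $f(0)+S$, and $R$ is observed. By Theorem~\ref{thm:limit}, the interval of width $\log(1/\alpha)/R$ centered at the LSE has coverage at least $1-\alpha$ at every non-decreasing function.

Let $L_\alpha^*(f)$ be the infimum of the expected width at $f$ over all intervals with this coverage property. The competing intervals may be designed for the particular $f$.

\begin{theorem}\label{thm:width}
For every non-decreasing $f$, every $\alpha\in(0,1)$ and every $c>0$,
\[
\E_f\left[\frac{\log(1/\alpha)}{R}\right]\ \le\ \frac{(c+\sqrt{c^2+3})\log(1/\alpha)}{\int_0^c\Phi(z_\alpha-u)\,du}\ L^*_\alpha(f),\qquad z_\alpha=\Phi^{-1}(1-\alpha).
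\]
For $\alpha=0.05$ and $c=3/2$, the factor on the right is less than $10$.
\end{theorem}

The proof is in \ref{app:width}.

\subsection{Comparison with Normalization by Block Length}
Let $-L_-<0<L_+$ be the outermost contact points, and put $\ell=L_-+L_+$. In the limit model, the statistic of \citet{dhz} is $S\sqrt\ell$. One could try to make it universal by using its largest quantile over all drifts. \citet{msk} point out that no way of computing this quantile has been given, even for power drifts. The next result determines its growth.

\begin{theorem}\label{thm:block}
We have
\[
\lim_{z\to\infty}\ z\,\sup_{\psi\in\cD}\PP(S\sqrt\ell>z)=\sqrt{2/\pi},
\]
and the single drift $\psi(t)=\mathbf 1\{t>0\}$ gives the same limit. For Wright's drifts $\psi(t)=\mathrm{sgn}(t)|t|^\beta$,
\[
\liminf_{z\to\infty}\ z\,\sup_{\beta>0}\PP(|S|\sqrt\ell>z)\ge\sqrt{2/\pi}.
\]
\end{theorem}

Thus the smallest one-sided critical value valid over $\cD$ is $(1+o(1))\sqrt{2/\pi}/\alpha$ as $\alpha\to0$. A two-sided critical value valid for all $\beta>0$ is asymptotically at least as large. The proof, in \ref{app:block}, identifies the cause: the fitted block can run far along a plateau to the right of $x_0$, and those observations cannot certify a lower bound for $f(x_0)$.

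\section{Discussion}\label{sec:discussion}
The limit law of the isotonic LSE depends on an unknown convex function. After multiplication by the depth of the minorant, one exponential law dominates the whole family, and it is attained. With Gaussian errors the domination holds at every sample size.

The resulting interval has costs. It is the whole line when the fit jumps between $x_k$ and $x_{k+1}$, although the probability of this tends to zero under \ref{C1}--\ref{C3}. It is strictly conservative at a point with positive derivative, and we do not claim that it is shorter there than methods calibrated for that case. We have not studied it by simulation. The factor in Theorem~\ref{thm:width} is not optimized, and it grows as $\alpha\to0$.

We leave open whether the two-sided bound of Theorem~\ref{thm:finite}(i) holds for all sub-Gaussian errors. It would also be of interest to find an analogue for partial orders or for convex regression. The depth $R_n$ is the Lagrange multiplier of the constraint at $x_0$, and such multipliers exist in those problems, but the data no longer split into two independent sides in the same way.

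\appendix
\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}

\section{Proofs of Theorem~\ref{thm:array} and Corollary~\ref{cor:uniform}}\label{app:array}
Let $\mathcal C$ be the separable Banach space of continuous functions $b:\R\to\R$ with $b(0)=0$ and $b(t)/t\to0$ as $|t|\to\infty$, normed by $\sup_t|b(t)|/(1+|t|)$.

\begin{lemma}\label{lem:cont}
Let $\psi_n,\psi\in\cD$, with $\psi_n\to\psi$ in $[-\infty,\infty]$ at the continuity points of $\psi$. Let $b_n\to b$ in $\mathcal C$, and suppose that $b+\Psi$ has the properties listed in Section~\ref{sec:family}, with slope $S$ and depth $R$. Then for large $n$ there is a line $t\mapsto s_nt-r_n$ that lies below $b_n+\Psi_n$ and touches it on both sides of zero, and $(s_n,r_n)\to(S,R)$. The contact points stay bounded, and their limit points are contact points of $b+\Psi$.
\end{lemma}

\begin{proof}
Let $M_{n,\pm}$ be the suprema associated with $b_n+\Psi_n$, and let $a_n\to a\in I$. Choose $\eta>0$ and continuity points $t_-<0<t_+$ with $\psi(t_-)<a-\eta$ and $\psi(t_+)>a+\eta$. Since $\Psi_n\ge0$ and $\psi_n$ is monotone, there is a constant $K$ such that $\Psi_n(t)-a_nt\ge\eta|t|-K$ for all $t$ and all large $n$. Convergence in $\mathcal C$ then confines the maximizers defining $M_{n,\pm}(a_n)$ to a fixed compact set.

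If $t_n\to t$, Fatou's lemma gives $\liminf\Psi_n(t_n)\ge\Psi(t)$. Hence $\limsup M_{n,\pm}(a_n)\le M_\pm(a)$. In the interior of $\{\Psi<\infty\}$ we have $\Psi_n\to\Psi$ by bounded convergence. Restricting the suprema $M_\pm(a)$ to that interior does not change them. Hence $M_{n,\pm}(a_n)\to M_\pm(a)$, and limit points of maximizers are maximizers.

For small $\varepsilon>0$ and large $n$, the difference $M_{n,+}-M_{n,-}$ is therefore finite and continuous on $[S-\varepsilon,S+\varepsilon]$ and changes sign there. It has a zero $s_n$ with $s_n\to S$. Put $r_n=M_{n,+}(s_n)$ and apply the preceding paragraphs with $a_n=s_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:array}]
Write $m=m_n$. Extend the data by putting $\theta_i=-\infty$ for $i<1$ and $\theta_i=\infty$ for $i>n$, with independent $N(0,\sigma_0^2)$ errors at these indices. Define
\[
\psi_n(t)=\sqrt m\,(\theta_{k+\lceil mt\rceil}-\theta)/\sigma_0,\qquad
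b_n(t)=\frac{\sqrt m}{\sigma_0}\int_0^t\xi_{k+\lceil ms\rceil}\,ds .
\]
Then $b_n+\Psi_n$ is the linear interpolation of the points
\[
\left(\frac{j-k}{m},\ \frac{C_j-C_k-\theta(j-k)}{\sigma_0\sqrt m}\right),\qquad0\le j\le n,
\]
and is infinite outside their range. If a line $s_nt-r_n$ lies below this function and touches it on both sides of zero, then $(s_n,r_n)$ is the left side of \eqref{eq:joint}.

\emph{Joint convergence.} By the definition of $m$, for almost every $t$ the difference $\psi_n(t)-\psi_n(-t)$ is at most $1$ if $0<t<1$, and at least $\sqrt{m/(m+1)}$ if $t>1$. By Helly's theorem, any subsequence has a further subsequence along which $\psi_n$ converges to a monotone $\psi$ at the continuity points of $\psi$. The two bounds show that $\psi\in\cD$.

By \ref{C1}--\ref{C3} and the invariance principle under Lindeberg's condition, $b_n$ converges in law to $B$, uniformly on compact sets. The variances are bounded by \ref{C1}, so the H\'ajek--R\'enyi inequality gives
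\[
\PP\Big(\sup_{|t|\ge L}|b_n(t)/t|>\varepsilon\Big)\le K/(\varepsilon^2L)
\]
for integers $L\ge1$, with $K$ free of $n$. Thus $b_n\to B$ in law in $\mathcal C$. Skorokhod's representation and Lemma~\ref{lem:cont} give \eqref{eq:joint}.

\emph{The variance estimator.} Write $J_n=\{k-u+1,\dots,k+v\}$. The numbers $-u/m$ and $v/m$ are contact points. Zero is not a contact point of $\cB$, so Lemma~\ref{lem:cont} shows that $u/m$ and $v/m$ are bounded away from $0$ and $\infty$ in probability. By \ref{C1} and \ref{C3}, $m^{-1}\sum_{1\le i\le mt}\xi_{k+i}^2\to\sigma_0^2t$ in probability. Monotonicity makes this uniform for bounded $t$, and the same holds to the left of $k$. It follows that
\[
|J_n|^{-1}\sum_{i\in J_n}\xi_i^2\to\sigma_0^2\quad\text{in probability},\qquad \max_{i\in J_n}|\xi_i|=o_p(\sqrt m).
\]
Since $\fh(x_0)-\theta=o_p(1)$, it remains to show that $\sum_{i\in J_n}(\theta_i-\theta)^2=o_p(m)$.

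At a contact point $t$ we have $\Psi_n(t)=s_nt-r_n-b_n(t)=O_p(1)$. Hence
\[
\sum_{i\in J_n}|\theta_i-\theta|=\sigma_0\sqrt m\,\{\Psi_n(-u/m)+\Psi_n(v/m)\}=O_p(\sqrt m).
\]
Contact at both ends of the block also gives $Y_{k+v}\le\fh(x_0)\le Y_{k-u+1}$. Because the $\theta_i$ are monotone,
\[
\max_{i\in J_n}|\theta_i-\theta|\le|\fh(x_0)-\theta|+\max_{i\in J_n}|\xi_i|=o_p(\sqrt m).
\]
Multiplying the last two bounds proves the claim, so $\widehat\sigma_n^2\to\sigma_0^2$ in probability.

\emph{Coverage and width.} Along the subsequence, $2R_n|\fh(x_0)-\theta|/\widehat\sigma_n^2$ converges in law to $2R|S|$. Theorem~\ref{thm:limit} gives $\PP(2R|S|\ge\log(1/\alpha))\le\alpha$, so the upper limit of the miscoverage is at most $\alpha$. The width multiplied by $\sqrt m$ converges in law to $\sigma_0\log(1/\alpha)/R<\infty$. The initial subsequence was arbitrary, which completes the proof.
\end{proof}

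\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
Take any sequence $f_n\in\mathcal F$, put $\sigma_0=\sigma(x_0)$, and condition on the covariates. The ordered errors are then independent and satisfy \ref{C1}. For fixed $j$, the $j$ nearest covariates on each side converge to $x_0$ in probability. Equicontinuity gives $m_n\to\infty$ in probability.

If $\sigma^2(\cdot)$ is constant, then \ref{C3} is immediate. Under the other assumption, for each $\delta>0$, $m_n$ is at most the number of covariates in $[x_0-\delta,x_0+\delta]$ plus a constant depending on $\delta$. Hence $m_n=o_p(n)$. The $Lm_n$ nearest covariates on each side then converge to $x_0$, so \ref{C3} holds in probability.

Any subsequence has a further subsequence along which \ref{C2} and \ref{C3} hold almost surely. Theorem~\ref{thm:array} and Fatou's lemma give the lower bound on coverage.

For the last assertion, fix $f$ and suppose that it is constant on $(-\infty,x_0]$. If $f$ is also constant just to the right of $x_0$, then $m_n$ is of order $n$. In that case any point where $f>f(x_0)$ has $\sqrt{m_n}\{f-f(x_0)\}\to\infty$, so every limit $\Psi$ vanishes wherever it is finite. Otherwise $m_n=o_p(n)$, so $k/m_n\to\infty$ and every limit $\Psi$ vanishes on $(-\infty,0]$. In both cases $2R|S|$ is standard exponential by Theorem~\ref{thm:limit}, and the coverage tends to $1-\alpha$. The case of $[x_0,\infty)$ is symmetric.
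\end{proof}

\section{Proof of Theorem~\ref{thm:width}}\label{app:width}
Define
\[
h_\pm=\max\{h\ge0:\Psi(\pm h)\le c\sqrt h\}\in(0,\infty),\qquad d=h_+^{-1/2}+h_-^{-1/2}.
\]
Put $\Delta=\Psi(h_+)/h_++\Psi(-h_-)/h_-$ and $v=1/h_++1/h_-$. Then $\Delta\le cd$ and $v\le d^2$.

\emph{Upper bound.} If $R\le x$, then the line $St-x$ lies below $\cB$. So
\[
\frac{x+\cB(t)}{t}+\frac{x+\cB(-s)}{s}\ge0\qquad\text{for all }s,t>0 .
\]
The ratios $\Psi(\pm t)/t$ are non-decreasing in $t>0$. Hence
\[
\Delta+\inf_{0<t\le h_+}\frac{x+B(t)}{t}+\inf_{0<s\le h_-}\frac{x+B(-s)}{s}\ge0 .
\]
By time inversion, the infimum over $(0,h]$ has the law of $\inf_{u\ge1/h}\{xu+B(u)\}$. By \eqref{eq:doob}, this is the law of $x/h+N/\sqrt h-\mathcal E/(2x)$, where $N$ is standard normal and $\mathcal E$ is an independent standard exponential variable. The two infima are independent. Therefore
\[
\PP(R\le x)\le\PP(2vx^2+2Gx\ge\Gamma),
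\]
where $G\sim N(\Delta,v)$, and $\Gamma$ is independent of $G$ with density $\gamma e^{-\gamma}$ on $\gamma>0$. So $R$ is stochastically larger than the positive root of the quadratic, whose reciprocal is $(G+\sqrt{G^2+2v\Gamma})/\Gamma$. The factor $1/\Gamma$ turns the density of $\Gamma$ into that of $\mathcal E$. By Jensen's inequality,
\begin{equation}\label{eq:upper}
\E[1/R]\le\Delta+\E\sqrt{G^2+2v\mathcal E}\le\Delta+\sqrt{\Delta^2+3v}\le(c+\sqrt{c^2+3})\,d .
\end{equation}

\emph{Lower bound.} We follow the testing argument of \citet{pratt} and \citet{clx}. For $t>h_+$ we have $\psi(t)\ge\Psi(t)/t>c/\sqrt t$. By monotonicity, $\psi\ge c/\sqrt{h_+}$ on $(h_+,\infty)$.

For $0<a<c/\sqrt{h_+}$, let $f_a=f$ on $t<0$ and $f_a=\max\{f,f(0)+a\}$ on $t\ge0$. This function is non-decreasing, $f_a(0)=f(0)+a$, and $\|f_a-f\|_2\le a\sqrt{h_+}$. Any competing interval contains $f(0)+a$ with probability at least $1-\alpha$ under $f_a$. By the Neyman--Pearson lemma for a Gaussian shift, it does so with probability at least $\Phi(z_\alpha-a\sqrt{h_+})$ under $f$. Integrating over $a$, and adding the corresponding bound below $f(0)$, gives
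\[
L^*_\alpha(f)\ge d\int_0^c\Phi(z_\alpha-u)\,du .
\]
Together with \eqref{eq:upper}, this proves the inequality.

For $\alpha=0.05$ and $c=3/2$, the numerator in the theorem is below $11.4$. The integral, evaluated with the antiderivative $z\Phi(z)+\phi(z)$ of $\Phi$, exceeds $1.18$. \qed

\section{Proof of Theorem~\ref{thm:block}}\label{app:block}
Put $\kappa=\sqrt{2/\pi}$. Time inversion and the reflection principle give
\begin{equation}\label{eq:late}
\PP\{B(t)\le-at\text{ for some }t\ge h\}=2\bar\Phi(a\sqrt h),\qquad a,h>0 .
\end{equation}

\begin{lemma}\label{lem:tau}
Let $x>0$ be an integrable random variable independent of $(B(t))_{t\ge0}$. Almost surely, $(x+B(t))/t$ has a unique minimizer $\tau_x$ over $t>0$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item $\PP(\tau_x>T)\le2\kappa\,\E[x]/\sqrt T$, and the ratio of the two sides tends to one as $T\to\infty$.
\item On $\{R\le x\}$, every positive contact point is at most $\tau_x$.
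\item If $\Psi$ is linear on $[0,\infty)$, then on $\{R\ge x\}$ every positive contact point is at least $\tau_x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $x$. By time inversion and scaling, $x^2/\tau_x$ has the law of the maximizer $U$ of $B(u)-u$ over $u\ge0$. By \citet{williams}, this maximizer is unique, and given that the maximum equals $r$, it has the law of the passage time to $r$ of a Brownian motion with drift $+1$. By \eqref{eq:doob}, the maximum and $U$ therefore have joint density $2ru^{-3/2}\phi((r+u)/\sqrt u)$. Integrating out $r$ shows that $\sqrt U$ has density $4\{\phi(v)-v\bar\Phi(v)\}$ on $v>0$. This density is continuous and decreases from $4\phi(0)=2\kappa$. Since $\{\tau_x>T\}=\{\sqrt{x^2/\tau_x}<x/\sqrt T\}$, part (a) follows by dominated convergence.

Every positive contact point minimizes
\[
\frac{R+\cB(t)}{t}=\frac{x+B(t)}{t}+\left\{\frac{R-x}{t}+\frac{\Psi(t)}{t}\right\}.
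\]
The term in braces is non-decreasing in case (b) and non-increasing in case (c). Uniqueness of $\tau_x$ gives both claims.
\end{proof}

For the upper bound we may assume $\psi(\infty)>0$, since otherwise $S<0$. The bounds in Steps 1 and 2 do not depend on $\psi$.

\emph{Step 1: the left part of the block.} Let $z\ge3$, $y_1=z^{-1/2}$ and $y_2=\log z$. Let $a_j>0$ solve $a_jM_+(a_j)=y_j$. These variables depend only on the right half of $B$, and $a_1<a_2\le a_1y_2/y_1$. We split the event $\{S\sqrt{L_-}>z\}$ into three cases and condition on the right half.

If $S\le a_1$, then $R\le y_1/a_1$ and $L_->z^2/a_1^2$. Lemma~\ref{lem:tau}(a) and (b), applied conditionally to the left half with $x=y_1/a_1$, bound the probability by $2\kappa y_1/z$.

If $a_1<S\le a_2$, then $L_->z^2/a_2^2$ and $B(-L_-)\le-a_1L_-$. By \eqref{eq:late}, the probability is at most $2\bar\Phi(zy_1/y_2)$.

Finally, $\PP(S>a_2)\le e^{-2y_2}$ by \eqref{eq:events} and Theorem~\ref{thm:limit}. Altogether,
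\begin{equation}\label{eq:left}
\PP(S\sqrt{L_-}>z)\le2\kappa z^{-3/2}+2\bar\Phi(\sqrt z/\log z)+z^{-2}=o(1/z).
\end{equation}

\emph{Step 2: the right part of the block.} Fix $\varepsilon\in(0,1)$. Let $h=\max\{t\ge0:\Psi(t)\le z\sqrt t\}\in(0,\infty)$ and $\gamma=z/\sqrt h$. Then $\Psi(h)\le\gamma h$. Since $\Psi(t)/t$ is non-decreasing, $\Psi(t)\ge\gamma t$ for $t>h$. Put
\[
x=\sup_{s\ge0}\{-B(-s)-(1-\varepsilon)\gamma s\}.
\]
This variable is independent of the right half of $B$, and $\gamma x$ is exponential with mean $1/\{2(1-\varepsilon)\}$. Consider the events
\[
F_1=\{B(t)\le-\varepsilon\gamma t\text{ for some }t\ge h\},\qquad F_2=\{x+B(h)\ge\varepsilon\gamma h\}.
\]
We have $\PP(F_1)=2\bar\Phi(\varepsilon z)$ and $\PP(F_2)=\PP(\gamma x+zN\ge\varepsilon z^2)$, where $N=B(h)/\sqrt h$. Both probabilities are $o(1/z)$.

Suppose that $S\sqrt{L_+}>z$ and that neither event occurs. If $S<(1-\varepsilon)\gamma$, then $L_+>h$ and
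\[
B(L_+)=SL_+-R-\Psi(L_+)<-\varepsilon\gamma L_+,
\]
so $F_1$ occurs, a contradiction. Thus $S\ge(1-\varepsilon)\gamma$, and $R=M_-(S)\le x$. Next,
\[
x\ge R\ge Sh-\cB(h)\ge(S-\gamma)h-B(h).
\]
As $F_2$ does not occur, $S<(1+\varepsilon)\gamma$. By Lemma~\ref{lem:tau}(b), $\tau_x\ge L_+>h/(1+\varepsilon)^2$. Part (a) now gives
\begin{equation}\label{eq:right}
\PP(S\sqrt{L_+}>z)\le\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac{\kappa}{z}+o(1/z).
\end{equation}

If $S\sqrt\ell>z$, then $S\sqrt{L_-}>\sqrt\varepsilon\,z$ or $S\sqrt{L_+}>\sqrt{1-\varepsilon}\,z$. Combining \eqref{eq:left} and \eqref{eq:right}, and letting $\varepsilon\downarrow0$, yields $\limsup_{z\to\infty}z\sup_\psi\PP(S\sqrt\ell>z)\le\kappa$.

\emph{Step 3: step functions.} Let $\psi=p>0$ on $(0,\infty)$ and $\psi=-q\le0$ on $(-\infty,0)$. Let $L'$ be the smallest positive contact point. Since $S<p$,
\[
R=M_-(S)\ge x:=\sup_{s\ge0}\{-B(-s)-(p+q)s\},\qquad\E[x]=\frac1{2(p+q)} .
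\]
By Lemma~\ref{lem:tau}(c), $L'\ge\tau_x$. Put $T=z^2/\{(1-\varepsilon)p\}^2$. If $L'>T$ and $S<(1-\varepsilon)p$, then $B(L')<-\varepsilon pL'$. By \eqref{eq:late},
\[
\PP(S\sqrt{L'}>z)\ge\PP(\tau_x>T)-2\bar\Phi(\varepsilon p\sqrt T).
\]
Using Lemma~\ref{lem:tau}(a) and then letting $\varepsilon\downarrow0$, we obtain
\begin{equation}\label{eq:step}
\liminf_{z\to\infty}z\,\PP(S\sqrt{L'}>z)\ge\frac{\kappa p}{p+q}.
\end{equation}
Since $\ell\ge L'$, the choice $p=1$, $q=0$ completes the proof of the first assertion.

\emph{Step 4: Wright's drifts.} Let $S_\beta$ and $\ell_\beta$ correspond to $\psi(t)=\mathrm{sgn}(t)|t|^\beta$. As $\beta\downarrow0$, these functions converge to the step with $p=q=1$. Lemma~\ref{lem:cont}, with $b_n=B$, shows that almost surely $S_\beta\to S$ and $\liminf\ell_\beta\ge L'$. Each of these drifts is even, so $S_\beta\sqrt{\ell_\beta}$ is symmetric. By Fatou's lemma, for every $z>0$,
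\[
\sup_{\beta>0}\PP(|S_\beta|\sqrt{\ell_\beta}>z)\ge2\,\PP(S\sqrt{L'}>z).
\]
The second assertion follows from \eqref{eq:step}. \qed

\end{document}
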